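# Iterated Regret Minimization in Bayesian Games: Undecidability with Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass defined iterated regret minimization for strategic and Bayesian games. For strategic games, they proved that it converges to a nonempty fixed point. We show that in finite Bayesian games with mixed strategies, convergence still holds but cannot be made effective. With two players, a fixed number of actions, and a single bit of private information, it is undecidable whether an action survives and whether deletion ever stops. No algorithm can always find a strategy at total variation distance less than $1/2$ from a surviving one. We also determine which sets can be the surviving mixtures of a given subset of a player's actions, when payoffs and priors are rational. In two-player games with one-sided information, they are exactly the polytopes with rational normals and left-computably enumerable offsets. In general they are exactly the effectively closed convex sets, and three players suffice.

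## 1 Introduction

The standard solution concepts for finite games can be computed, at least in principle. Nash, perfect, and sequential equilibria form semi-algebraic sets [Blume and Zame 1994], and iterated deletion of dominated actions must run out of actions to delete. *Iterated regret minimization* [Halpern and Pass 2008; 2012] looks equally concrete: the players repeatedly discard the strategies that fail to minimize regret relative to those that remain.

With mixed strategies, however, there are infinitely many strategies to discard. For strategic games, Halpern and Pass [2008, Theorem 3.3] prove that the limit of the process is a nonempty fixed point, and they conjecture that it is reached within as many rounds as the largest action set has elements. They then extend the concept to Bayesian games, where a player takes the worst case over the others' choices and the average over their types.

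Averaging has an unexpected effect. Suppose that Ann must decide whether to invest in Bob's firm. Staying out pays her 0. With probability $1/2$ Bob is talented, and investing pays 1 whatever he does. Otherwise, investing pays 1 if he works and $-1$ if he shirks. Bob is indifferent between his actions.

Say that the probabilities of investing that Ann is still considering form the interval $[l,1]$. If she chooses $x$, her regret is $1-x$ against the talented Bob and $\max(1-x,\,x-l)$ against the other. The sum is constant on the upper half of the interval and larger on the lower half. After $k$ rounds she is therefore left with $[1-2^{-k},1]$, and deletion never stops.

Ann's limit is easy to find. In this paper we show that the same cancellation can carry out an arbitrary computation. All our results concern mixed strategies in finite games with rational payoffs and priors.

- **Undecidability** (Theorem 4.2). Consider two-player games with a fixed, sufficiently large number of actions, where the only uncertainty is a fair coin that determines player 2's preferences. Whether an action survives is $\Pi^0_1$-complete, and whether deletion stops is $\Sigma^0_1$-complete. Whether some surviving strategy uses a given action is $\Sigma^0_2$-complete, and so is harder than the halting problem. No algorithm can always find even a rough approximation to one surviving strategy.
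- **The possible solutions** (Theorems 5.1 and 5.3). We characterize the sets that can arise as the surviving mixtures of a given subset of actions, both for two-player games with one-sided information and in general. In general, nothing can be said about such a set beyond its being convex and effectively closed.

The conjecture of Halpern and Pass concerns strategic games, and these results do not contradict it. They show that it has no analogue for Bayesian games, even with an arbitrary computable bound that may depend on the payoffs.

Section 2 gives the definitions. Section 3 contains the central construction, which turns a program into a game. We use it in Section 4 to prove undecidability and in Section 5 to prove the characterizations. Section 6 reviews related work, and Section 7 lists limitations and open questions. Two proofs are deferred to the appendix.

## 2 Preliminaries

A *game* has finitely many players. Player $i$ has a finite action set $A_i$, a finite type set $T_i$, and a rational payoff $u_i(\vec a,\vec t)$ for each action profile and type profile. There is a rational prior $\pi$ on type profiles that gives every type positive probability. A *mixed action* is an element of $\Delta(A_i)$, and a strategy assigns a mixed action to each type. We write $U_i$ for expected payoff under independent randomization.

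Suppose that each type $t_i$ has a nonempty compact set $S_i(t_i)$ of remaining mixed actions. The *regret* of $\sigma\in S_i(t_i)$ at the type profile $\vec t$ is

$$
\mathit{regret}^S_i(\sigma\mid\vec t)=\max_{\vec\sigma_{-i}\in S_{-i}(\vec t_{-i})}\ \max_{\tau\in S_i(t_i)}\big[U_i(\tau,\vec\sigma_{-i},\vec t)-U_i(\sigma,\vec\sigma_{-i},\vec t)\big]. \tag{1}
$$

Its *expected regret* is $\sum_{\vec t}\pi(\vec t\mid t_i)\,\mathit{regret}^S_i(\sigma\mid\vec t)$. The operator $\mathcal{RM}$ simultaneously replaces each $S_i(t_i)$ by its members of least expected regret. This is the definition of Halpern and Pass [2008, Section 4]. They write it out for pure strategies; we pass to mixed strategies as they do in strategic games, by using expected payoffs.

Let $S^0_i(t_i)=\Delta(A_i)$, $S^{k+1}=\mathcal{RM}(S^k)$, and $S_i^\infty(t_i)=\bigcap_k S_i^k(t_i)$. The members of this last set *survive*. Deletion *stops* if $S^{k+1}=S^k$ for some $k$. We omit $t_i$ when player $i$ has only one type.

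The following elementary facts are proved in the appendix.

**Proposition 2.1.** *In every game:*

*(a) each $S^k_i(t_i)$ is a nonempty rational polytope, computable from the game and $k$;*

*(b) each $S_i^\infty(t_i)$ is nonempty, and $\mathcal{RM}(S^\infty)=S^\infty$;*

*(c) if $t_i$ assigns probability 1 to a single type profile, then $S_i^k(t_i)$ changes only finitely often.*

A game is *one-sided* if it has two players and player 1 has one type. A *coin game* is a one-sided game with integer payoffs in which

- player 2 has two equally likely types, *heads* and *tails*;
- player 1's payoff depends only on the actions; and
- player 2's payoff is 0 or 1, and depends only on her own type and action.

With only one type profile, Proposition 2.1 shows that $S^\infty$ can be computed. Thus coin games have the fewest types for which our negative results could hold.

We abbreviate "computably enumerable" to c.e., and write $W_n$ for the $n$th c.e. set. We use three standard facts [Soare 1987]. The halting problem is $\Sigma^0_1$-complete. The set $\{n:W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete. There are two disjoint c.e. sets that no computable set separates. A real number is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals.

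Inequalities between vectors are coordinatewise, $|z|$ is the sum of the coordinates of $z\ge0$, and $e_j$ is a unit vector.

## 3 Deletion as Computation

In the opening example, each round raised a lower bound on a single number. We now let player 1 choose many numbers, so that each round raises a lower bound on each of them. The bounds can only increase, but the *increments* can go up and down, and we store the state of a computation in them. Since the strategy space is bounded, the increments must be summable.

### 3.1 Programs

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. The input is the initial value of the first counter. These machines compute all partial computable functions [Minsky 1967].

A *program* is a counter machine that also has a *unit* $\varepsilon$, initially 1, and *totals* $a_1,\dots,a_p$, initially 0. It has two more kinds of instruction: *halve* replaces $\varepsilon$ by $\varepsilon/2$, and *emit $i$* adds $\varepsilon$ to $a_i$. A program can keep exact records of $\varepsilon$ and the totals in its ordinary counters.

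Fix a finite set $\Lambda$ of *labels* and rational vectors $L_1,\dots,L_p\in[0,1]^\Lambda$. For $a\in\mathbb R^p$, let

$$K(a)=\{x\in\Delta(\Lambda): L_i\cdot x\ge a_i\text{ for all }i\}.$$

A run of a program is *safe* if there is an $x^*\in\Delta(\Lambda)$ such that $a_i+4\varepsilon\le L_i\cdot x^*$ holds just before every execution of *emit $i$*, for every $i$. In a safe run, $a_i\le L_i\cdot x^*\le1$ at all times.

**Proposition 3.1.** *Given a program, an input, $\Lambda$, and $L_1,\dots,L_p$, one can compute a coin game with $\Lambda\subseteq A_1$, together with a labeling $A_1\to\Lambda$ that is the identity on $\Lambda$. The numbers of actions do not depend on the input. If the run is safe, then the following hold.*

*(a) There is a sequence $0=a^0,a^1,\dots$, listing the successive vectors of totals with repetitions, such that for every $k\le\infty$,*

$$\{\text{label distributions of members of }S_1^k\}=K(a^k)=S_1^k\cap\Delta(\Lambda),$$

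*where $a^\infty=\lim_k a^k$.*

*(b) Deletion stops if and only if the program halts.*

The construction does not need to know $x^*$, which is used only in the analysis. We prove the proposition in the next two subsections.

### 3.2 From Programs to Recurrences

We first replace the program by a recurrence on a finite set $I$ of *signals*, of the form

$$
\xi^{k+1}_r=\xi^k_r+\sum_{s,s'\in I}w_{rss'}\min(\xi^k_s,\xi^k_{s'})\qquad(r\in I). \tag{2}
$$

Since $s=s'$ is allowed, the right-hand side can be any linear combination of signals and their pairwise minima.

**Lemma 3.2.** *From a program one can compute $I$, distinct signals $o_1,\dots,o_p\in I$, and rational coefficients $w_{rss'}$, and from an input a rational vector $\xi^0$, such that the solution of (2) satisfies:*

*(a) $\xi^k\ge0$ for all $k$, and $\xi^k=0$ for some $k$ if and only if the program halts;*

*(b) the nonzero vectors among $(\xi^k_{o_1},\dots,\xi^k_{o_p})$, $k=0,1,\dots$, are, in order, the vectors $\varepsilon e_i$ that the program adds to its totals;*

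*(c) if no total ever exceeds 1, then $\sum_k\xi_r^k\le8(p+1)$ for all $r$.*

The proof is in the appendix. To obtain (c), we halve the scale of the simulation at every step and record the lost scale in a counter. Just before an emission, we use that counter to bring the scale back up to $\varepsilon$.

### 3.3 From Recurrences to Games

**Coordinates.** We spread each coefficient of (2) over many copies. Fix an integer $C\ge4\max|w_{rss'}|+3$. A *row* is a pair $\rho=(r,\mu)\in I\times\{1,\dots,C\}$. A *column* is a triple $j=(s,s',\nu)$ in $J=I\times I\times\{1,\dots,C\}$. Say that $\rho$ is *attached* to $j$ if $\mu=\nu$ and $r\in\{s,s'\}$.

When $\mu=\nu$, put $\gamma_{\rho j}=-1/2$ if $\rho$ is attached to $j$, and $\gamma_{\rho j}=0$ otherwise. When $\mu\ne\nu$, put

$$\gamma_{\rho j}=\frac{w_{rss'}-\gamma_{\rho,(s,s',\mu)}}{C-1}.$$

Then $|\gamma_{\rho j}|\le1/4$ for all unattached pairs, and $\sum_\nu\gamma_{(r,\mu),(s,s',\nu)}=w_{rss'}$. For $z\in\mathbb R^J$, $\rho=(r,\mu)$, and $j=(s,s',\nu)$, define

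$$
\ell_\rho(z)=\xi^0_r+\sum_{j'\in J}\gamma_{\rho j'}z_{j'},\qquad
\delta_j^k=\min(\xi^k_s,\xi^k_{s'}),\qquad d^k=\sum_{\kappa<k}\delta^\kappa .
$$

Summing (2) over time gives

$$\ell_{(r,\mu)}(d^k)=\xi_r^k\ge0. \tag{3}$$

The vector $d^k$ will be the lower bound on $z$ after $k+1$ rounds.

Call $j_i=(o_i,o_i,1)$ the $i$th *output column*. Let $R=32(p+1)$, and choose an integer $H\ge R$ such that $H+\ell_\rho\ge0$ on $[0,R]^J$ for every $\rho$. Let $\Omega$ be the set of points $\omega=(x,z,v)$ such that

$$x\in\Delta(\Lambda),\qquad 0\le z_{j_i}\le L_i\cdot x,\qquad 0\le z_j\le R\ \text{ for all other } j,\qquad 0\le v\le H.$$

Define

$$P_k=\{\omega\in\Omega: z\ge d^k,\ v+\ell_\rho(z)\ge0\text{ for all }\rho\},\qquad f(\omega)=v+\tfrac12|z|.$$

Suppose that the run is safe. Then

$$(x^*,d^k,0)\in P_k\qquad\text{and}\qquad (x^*,\,d^k+4\delta^k_je_j,\,\delta^k_j)\in\Omega\quad\text{for all }k,j. \tag{4}$$

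Indeed, the bounds on the output columns follow from safety and Lemma 3.2(b). The other bounds defining $\Omega$ follow from Lemma 3.2(c). The first point satisfies the row constraints by (3).

**The game.** Player 1 has a *core action* for each label $\lambda$ and each way of choosing "lower" or "upper" for $v$ and for every $z_j$. This action has label $\lambda$. We associate with it the point of $\Omega$ that has $x=e_\lambda$ and every other coordinate at the chosen bound. The action that always chooses "upper" is identified with $\lambda$ itself.

A mixture of core actions has a *mean* in $\Omega$, whose $x$-component is its label distribution. Every point of $\Omega$ is such a mean: draw the label from $x$, and make the other choices independently with the appropriate probabilities. Player 1 also has two *guard actions* $g_+$ and $g_-$, labeled arbitrarily.

Player 2 has actions $b_0$, $\bar b$, $c_+$, $c_-$, an action $b_j$ for each column, and an action $c_\rho$ for each row. Player 1's payoffs are given by the following table, where $M$ is a positive integer bounding the absolute values of all payoffs to core actions.

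| | $b_0$ | $b_j$ | $\bar b$ | $c_\rho$ | $c_+$ | $c_-$ |
|---|---|---|---|---|---|---|
| core action $\omega$ | $-f(\omega)$ | $z_j-f(\omega)$ | $f(\omega)$ | $v+\ell_\rho(z)$ | $0$ | $0$ |
| $g_+$ | $0$ | $0$ | $0$ | $2M$ | $2M$ | $-4M$ |
| $g_-$ | $0$ | $0$ | $0$ | $2M$ | $-4M$ | $2M$ |

Multiplying by a common denominator makes these payoffs integers and does not affect deletion. The first row is affine in $\omega$, so the payoff of a mixture of core actions depends only on its mean.

Type heads of player 2 gets 1 for an action in $B=\{b_0\}\cup\{b_j:j\in J\}$. Type tails gets 1 for $\bar b$. All her other payoffs are 0. From the first round on, heads is therefore left with $\Delta(B)$ and tails with $\{\bar b\}$.

**Lemma 3.3.** *If the run is safe, then for every $k\ge0$, the set $S_1^{k+1}$ consists of the mixtures of core actions whose mean lies in $P_k$.*

*Proof.* Regret against a mixed action of player 2 is convex in that mixed action. Her remaining sets are always faces of her simplex, so it suffices to consider her remaining pure actions.

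In the first round, both of her types may use every action. Suppose that player 1 puts total weight $q$ on the guards. His regrets against $c_+$ and $c_-$ average to $2M+Mq$, so his regret exceeds $2M$ if $q>0$. If $q=0$, his regret is exactly $2M$ against $c_\pm$, at most $2M$ against $B\cup\{\bar b\}$, and $2M-v-\ell_\rho(z)$ against $c_\rho$. Since $P_0\neq\emptyset$, the least regret is $2M$. It is attained exactly by the mixtures of core actions with mean in $P_0$.

Now assume the claim for $k$, and write $d=d^k$ and $\delta=\delta^k$. On $P_k$ we have $z\ge d$ and $v\ge0$, so (4) gives

$$\min_{P_k}f=\tfrac12|d|. \tag{5}$$

We claim that, for every column $j$,

$$\min_{P_k}(f-z_j)=\tfrac12|d|-d_j-\delta_j. \tag{6}$$

By (3), some row $\rho$ attached to $j$ has $\ell_\rho(d)=\delta_j$. On $P_k$,

$$f-z_j\ \ge\ -\ell_\rho(z)+\tfrac12|z|-z_j.$$

On the right-hand side, $z_j$ has coefficient $\frac12+\frac12-1=0$, and every other coordinate has coefficient at least $\frac14$. The right-hand side is therefore at least its value at $z=d$. This proves the lower bound in (6).

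For the upper bound, take the point $(x^*,d+4\delta_je_j,\delta_j)$, which is in $\Omega$ by (4). At this point, a row $\rho'$ attached to $j$ has

$$v+\ell_{\rho'}(z)=\delta_j+\ell_{\rho'}(d)-2\delta_j\ge0,$$

because $\ell_{\rho'}(d)\ge\delta_j$. An unattached row has $v+\ell_{\rho'}(z)\ge\delta_j+\ell_{\rho'}(d)-\delta_j\ge0$. So the point is in $P_k$. There, $f-z_j$ equals $\delta_j+\frac12|d|+2\delta_j-d_j-4\delta_j$, which proves (6).

By (5) and (6), the regret of $\omega\in P_k$ against heads is

$$f(\omega)-\tfrac12|d|+\max\Big(0,\ \max_j\,(d_j+\delta_j-z_j)\Big).$$

Against tails it is $\max_{P_k}f-f(\omega)$. When we average, $f(\omega)$ cancels. Expected regret is thus a constant plus

$$\tfrac12\max\Big(0,\ \max_j\,(d_j^{k+1}-z_j)\Big).$$

This term vanishes exactly on $P_{k+1}$, which is nonempty by (4). ∎

*Proof of Proposition 3.1.* The input affects only $\xi^0$, $H$, and $M$, so it does not affect the numbers of actions.

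For (a), put $a^0=0$ and $a_i^{k+1}=d^k_{j_i}$. By Lemma 3.2(b), these vectors list the successive totals. The case $k=0$ is immediate. If $\omega\in P_k$, then $L_i\cdot x\ge z_{j_i}\ge a_i^{k+1}$, so $x\in K(a^{k+1})$. Conversely, view $x\in K(a^{k+1})$ as a mixed action on $\Lambda\subseteq A_1$. Its mean has $z_{j_i}=L_i\cdot x$, every other $z_j$ equal to $R$, and $v=H$, and so lies in $P_k$. With Lemma 3.3, this proves (a) for finite $k$. Both inclusions pass to the limit, since $K(a^\infty)=\bigcap_kK(a^k)$.

For (b), if $\xi^k=0$, then $P_{k+1}=P_k$ and deletion stops. If $\xi^k_r>0$, then $\delta^k_{(r,r,1)}>0$, so $(x^*,d^k,0)\in P_k\setminus P_{k+1}$. Now apply Lemma 3.2(a). ∎

## 4 Undecidability

We first observe that safety places almost no restriction on the limiting totals.

**Lemma 4.1.** *For $i=1,\dots,p$, let $\alpha_i(n,m)\in[0,1]$ be rationals, computable from $n$ and $m$ and nondecreasing in $m$, with limits $\alpha_i(n)$. There is a program whose totals on input $n$ converge to $\alpha(n)$, and whose run is safe whenever $K(\alpha(n))\ne\emptyset$.*

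*Proof.* At stage $m=1,2,\dots$, the program halves $\varepsilon$. Then, for each $i$, it executes *emit $i$* as long as $a_i+4\varepsilon\le\alpha_i(n,m)$. After the stage,

$$\alpha_i(n,m)-4\cdot2^{-m}<a_i\le\alpha_i(n,m).$$

Any $x^*\in K(\alpha(n))$ witnesses safety. ∎

**Theorem 4.2.** *There is a constant $N$ such that the following hold for coin games with at most $N$ actions per player.*

*(a) Deciding whether a given action of player 1 belongs to $S_1^\infty$ is $\Pi^0_1$-complete.*

*(b) Deciding whether deletion stops is $\Sigma^0_1$-complete.*

*(c) Deciding whether some member of $S_1^\infty$ gives positive probability to a given action is $\Sigma^0_2$-complete.*

*(d) No algorithm returns, for every such game, a rational mixed action at total variation distance less than $1/2$ from $S_1^\infty$.*

*The upper bounds in (a)–(c) hold for all games, players, and types.*

*Proof.* The upper bounds in (a) and (b) follow directly from Proposition 2.1(a). By compactness, the property in (c) holds if and only if there is a rational $\beta>0$ such that, for every $k$, some mixed action remaining after $k$ rounds gives the action probability at least $\beta$. This is a $\Sigma^0_2$ condition.

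For each lower bound we apply Proposition 3.1 to one fixed program with a varying input $n$. This bounds the numbers of actions. For (b), use a universal counter machine, which never emits. For the other parts, take $\Lambda=\{1,2\}$ and use Lemma 4.1.

For (a) and (c), take $p=1$ and $L_1=e_1$. The label distributions of survivors, and the surviving mixtures of actions 1 and 2, are then those with $x_1\ge\alpha_1(n)$.

- For (a), let $\alpha_1(n)$ be 1 if machine $n$ halts and 0 otherwise. Action 2 survives exactly when the machine does not halt.
- For (c), let $\alpha_1(n)=1-2^{-|W_n|}$, where $2^{-\infty}=0$. Some survivor uses action 2 exactly when $W_n$ is finite.

For (d), take $p=2$, $L_1=e_1$, and $L_2=e_2$. Let $E_1$ and $E_2$ be disjoint c.e. sets that no computable set separates. Let $\alpha_i(n)$ be 1 if $n\in E_i$ and 0 otherwise. By disjointness, $K(\alpha(n))\neq\emptyset$.

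If $n\in E_i$, every survivor chooses label $i$ with probability 1. The output of an algorithm as in (d) would thus give label 1 probability above $1/2$ for $n\in E_1$, and below $1/2$ for $n\in E_2$. This would computably separate the two sets. ∎

By (b), even among the games of this fixed size in which deletion does stop, no computable function of the payoffs bounds the number of rounds.

## 5 Which Sets Can Survive?

For $\Lambda\subseteq A_i$, the *trace* of type $t_i$ on $\Lambda$ is $S_i^\infty(t_i)\cap\Delta(\Lambda)$, the set of surviving mixtures of the actions in $\Lambda$. A trace may be empty. We now determine which sets are traces.

### 5.1 One-Sided Games

**Theorem 5.1.** *A set $K\subseteq\Delta(\Lambda)$ is a trace in some one-sided game if and only if*

$$K=\{x\in\Delta(\Lambda):L_i\cdot x\ge\alpha_i\text{ for }i=1,\dots,p\}$$

*for finitely many rational vectors $L_i$ and left-c.e. reals $\alpha_i$. Every such set is a trace of player 1 in a coin game.*

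*Proof.* Suppose that $K$ has this form. Since $|x|=1$, we can shift and rescale each inequality by rationals so that $\alpha_i$ and the entries of $L_i$ lie in $[0,1]$. Add a new label at which every $L_i$ equals 1. The inequalities then have a solution in the enlarged simplex. Lemma 4.1 and Proposition 3.1 give a coin game whose trace on $\Lambda$ is $K$.

Conversely, in a one-sided game every type of player 2 knows the type profile. By Proposition 2.1, her sets are fixed rational polytopes from some round $k_0$ on. Her traces therefore have the required form. Let $V_t$ be the vertex set of the final polytope of her type $t$.

For $k\ge k_0$, player 1's expected regret relative to $S^k$ is the maximum, over $(y_t)\in\prod_tV_t$, of

$$\sum_t\pi(t)\max_{\tau\in S_1^k}U_1(\tau,y_t,t)\;-\;\sum_t\pi(t)\,U_1(\sigma,y_t,t).$$

Only the constant term depends on $k$. Each later round thus intersects his set with halfspaces whose normals belong to one finite set $\mathcal L$ of rational vectors. Add to $\mathcal L$ the normals in a description of $S_1^{k_0}$, and put $m_k(L)=\min_{\sigma\in S_1^k}L\cdot\sigma$. For $k\ge k_0$,

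$$S_1^k=\{\sigma\in\Delta(A_1):L\cdot\sigma\ge m_k(L)\text{ for all }L\in\mathcal L\}.$$

Each $m_k(L)$ is a bounded, computable, nondecreasing sequence of rationals. Letting $k\to\infty$ and restricting to $\Delta(\Lambda)$ gives the result. ∎

**Example 5.2.** Let $\alpha$ be the sum of $2^{-n-1}$ over all $n\ge0$ such that machine $n$ halts. This number is left-c.e. but not computable; the construction goes back to Specker [1949]. By Theorem 5.1, there is a single coin game in which a mixture of two particular actions survives exactly when it gives the first one probability at least $\alpha$. ∎

### 5.2 Arbitrary Games

We call $K\subseteq\Delta(\Lambda)$ an *effectively closed convex set* if it is the set of $x\in\Delta(\Lambda)$ that satisfy $\eta\cdot x\ge0$ for all $\eta$ in some c.e. set of integer vectors. A round disc with rational center and radius inside a triangle is an example. By Theorem 5.1, a disc is not a trace in any one-sided game. To obtain it, we add a third player whose payoffs depend on the computation carried out by the first two.

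**Theorem 5.3.** *A set $K\subseteq\Delta(\Lambda)$ is a trace in some game if and only if it is an effectively closed convex set. Every such set is a trace in a three-player game with independent, uniformly distributed types.*

*Proof.* By Proposition 2.1(a), we can list rational inequalities defining all the sets $S_i^k(t_i)$. Restricting them to $\Delta(\Lambda)$, homogenizing with $|x|=1$, and clearing denominators shows that every trace has the stated form.

For the converse, let $K$ be defined by a computable sequence $\eta^1,\eta^2,\dots$ of nonzero integer vectors. (An enumeration can be padded with the all-ones vector.)

*The program.* We use a total $a_{\theta,\lambda}$ for each $(\theta,\lambda)\in\{1,2\}\times\Lambda$, and group the totals into two vectors $a_1,a_2\in\mathbb R^\Lambda$. At stage $m$, the program computes $\eta=\eta^m$ and halves until $\varepsilon\|\eta\|_\infty\le2^{-m-2}$. Write $\eta=\eta^+-\eta^-$ for the decomposition into positive and negative parts. By repeated emissions the program then adds, in this order,

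$$\varepsilon\eta^+\text{ to }a_2,\qquad \varepsilon\eta^-\text{ to }a_1,\qquad \varepsilon\eta^-\text{ to }a_2,\qquad \varepsilon\eta^+\text{ to }a_1 .$$

The difference $a_2-a_1$ moves from 0 through $\varepsilon\eta^+$, $\varepsilon\eta$, and $\varepsilon\eta^+$ back to 0. At every moment of the stage, either $a_2-a_1\ge0$ or $a_2-a_1\ge\varepsilon\eta$. Hence, for $x\ge0$,

$$(a_2-a_1)\cdot x\ge0\text{ throughout the run}\iff \eta^m\cdot x\ge0\text{ for all }m. \tag{7}$$

Apply Proposition 3.1 with the label set $\{0,1\}^{\{1,2\}\times\Lambda}$, where $L_{\theta,\lambda}$ assigns to a label $y$ its bit $y_{\theta,\lambda}$. Totals never exceed $1/4$, and $\varepsilon\le1/8$ at every emission, so the all-ones label witnesses safety. As a mixed action ranges over $S_1^k$, its expected label ranges over exactly the box

$$\prod_{\theta,\lambda}\,[a^k_{\theta,\lambda},1]. \tag{8}$$

*The game.* Modify the resulting coin game as follows.

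- Player 1 gets a type drawn uniformly from $\{0\}\cup\Lambda$, independently of the coin. (We assume that $0\notin\Lambda$.)
- Player 2 chooses a number $\theta\in\{1,2\}$ along with her old action.
- A new player 3 has one type and the action set $\Lambda\cup\{\mathit{out}\}$.

None of these changes affects the payoffs of players 1 and 2. So after $k$ rounds, every type of player 1 is left with the old set $S_1^k$, and both types of player 2 can still give $\theta$ any distribution.

Player 3 gets 0 from *out*. Suppose that she plays $\lambda$ and that player 1's action has label $y$. She gets $y_{\theta,\lambda}-1$ if player 1 has type 0, she gets $1-y_{1,\lambda}$ if he has type $\lambda$, and she gets 0 otherwise.

*The deletion process.* Represent her mixed action by its weights $x\in\mathbb R^\Lambda_{\ge0}$, so that *out* is $x=0$. Assume inductively that $\mathit{out}\in S_3^k$. Her best payoff against type 0 is then 0. By (8), her regret against that type, for either type of player 2, is

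$$\max_{\theta}\sum_\lambda(1-a^k_{\theta,\lambda})\,x_\lambda.$$

Against type $\lambda$ it is $(1-a^k_{1,\lambda})(\bar x_\lambda-x_\lambda)$, where $\bar x_\lambda$ is the maximum of $x_\lambda$ on $S_3^k$. The sum of these regrets is a constant plus

$$\max\big(0,\ (a_1^k-a_2^k)\cdot x\big).$$

This term vanishes at *out*. Therefore

$$S_3^{k+1}=\{x\in S_3^k:(a_2^k-a_1^k)\cdot x\ge0\},$$

which again contains *out*. By (7), her trace on $\Lambda$ is $K$. ∎

## 6 Related Work

The solution concept, its Bayesian version, and the question of how fast it converges are due to Halpern and Pass [2008; 2012]. Proposition 2.1(b) is the Bayesian counterpart of their fixed-point theorem. Our guard actions adapt the paired actions in the last example of Section 3.4.2 of their 2008 paper. Filiot, Le Gall, and Raskin [2010] give algorithms for iterated regret minimization with pure strategies on trees and on graphs with positive weights. Hyafil and Boutilier [2004] study an equilibrium notion that takes worst-case regret over types and involves no iteration. We know of no earlier undecidability result for iterated regret minimization in finite one-shot games.

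For iterated dominance in finite games, the known hardness results concern decidable problems [Conitzer and Sandholm 2005; Pauly 2016]. Echenique and Friedenberg [2026] show that deleting dominated mixed strategies can take longer than deleting dominated pure ones. Goldberg, Papadimitriou, and Savani [2010] prove PSPACE-hardness for equilibrium selection by homotopy methods.

Undecidability is known in settings where play goes on forever. Ummels and Wojtczak [2011] use counter machines to prove it for equilibrium problems in limit-average games. Andrade, Frongillo, and Piliouras [2022] show that replicator dynamics in a matrix game is Turing complete. Their result is closest in spirit to ours, since the underlying game is finite. It concerns reachability along a learning trajectory, whereas ours concerns the solution set of a game that is played once.

The simulation of machines by piecewise-linear maps is classical [Koiran, Cosnard, and Garzon 1994; Siegelmann and Sontag 1995], as is the encoding of a counter value $n$ by $2^{-n}$. Lemma 3.2 uses these ideas, and adds summability and exact emissions. The step specific to regret is Lemma 3.3.

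## 7 Discussion

Iterated regret minimization is meant to describe intelligent players who meet a game for the first time. Once they may randomize and one of them holds a bit of private information, no procedure can always tell them, even approximately, what it recommends. The version restricted to pure strategies is finite and is not affected.

Several questions remain.

- Our games depend on exact ties and cancellations, and we have not estimated $N$. The results do not address generic games or small ones. In particular, we do not know whether survival is decidable with two players, two actions each, and arbitrarily many types.
- Theorem 5.3 uses three players, and Theorem 5.1 rules out one-sided games. Do two players suffice when both have private information?
- It would be useful to identify classes of Bayesian games, such as standard auctions with discrete bids, in which deletion with mixed strategies always stops.

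## A Proofs

The two deferred results are restated and proved below.

**Proposition 2.1.** *In every game: (a) each $S^k_i(t_i)$ is a nonempty rational polytope, computable from the game and $k$; (b) each $S_i^\infty(t_i)$ is nonempty, and $\mathcal{RM}(S^\infty)=S^\infty$; (c) if $t_i$ assigns probability 1 to a single type profile, then $S_i^k(t_i)$ changes only finitely often.*

*Proof.* (a) We use induction on $k$. The bracket in (1) is affine in $\tau$ and in each opponent's mixed action separately, so the maximum is attained at vertices. Expected regret is therefore the maximum of a computable finite list of rational affine functions of $\sigma$. Its minimum value and its set of minimizers can be found by linear programming.

(b) Nonemptiness follows from compactness. The maxima of a continuous function over decreasing nonempty compact sets converge to its maximum over their intersection. So, for each $\sigma\in S_i^\infty(t_i)$, expected regret relative to $S^k$ converges to expected regret relative to $S^\infty$. For each $k$, all members of $S_i^\infty(t_i)$ have the same expected regret relative to $S^k$, since they all minimize it. They are therefore tied in the limit, and none is deleted.

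(c) Let $X=S_i^k(t_i)$ and $X'=S_i^{k+1}(t_i)$. On $X$, expected regret is the maximum of finitely many affine functions, one for each profile of opponents' vertices. Each of these functions has minimum 0 on $X$, attained at a best response.

Suppose that $\dim X'=\dim X$. At every point of $X'$, one of the functions equals the least regret. Finitely many proper affine subspaces of the affine hull of $X$ cannot cover $X'$, so one function equals the least regret throughout $X$. The least regret is thus 0. All the functions then vanish on $X'$, and hence on $X$, so $X'=X$. Every change therefore lowers the dimension. ∎

**Lemma 3.2.** *From a program one can compute $I$, distinct signals $o_1,\dots,o_p$, and rational coefficients $w_{rss'}$, and from an input a rational vector $\xi^0$, such that the solution of (2) satisfies: (a) $\xi^k\ge0$ for all $k$, and $\xi^k=0$ for some $k$ if and only if the program halts; (b) the nonzero vectors $(\xi^k_{o_1},\dots,\xi^k_{o_p})$ are, in order, the vectors that the program adds to its totals; (c) if no total ever exceeds 1, then $\sum_k\xi^k_r\le8(p+1)$ for all $r$.*

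*Proof.* Add a counter $D$, initially 0, and a real *scale* $u$, initially 1. Execute the instructions as follows.

- An increment or branch instruction acts as before, and also increments $D$ and halves $u$.
- *Halve* halves $u$ and leaves $D$ unchanged.
- *Emit $i$* tests $D$. If $D>0$, it decrements $D$, doubles $u$, and repeats the same instruction. If $D=0$, it outputs $u$ to total $i$, then increments $D$, halves $u$, and moves on.

These rules preserve the equation $u=\varepsilon2^{-D}$, where $\varepsilon$ is the unit of the original program. Each *emit* instruction therefore finishes and outputs the correct amount.

We may regard every non-halting instruction $q$ as testing one counter $h(q)$ and having two branches; if it needs no test, the branches have the same effect. A branch $b$ leads to a specified instruction, adds $\Delta_{b,h}\in\{-1,0,1\}$ to each counter $h$, and multiplies $u$ by $\phi_b\in\{1/2,2\}$. A halting instruction has no branches. Add a dummy counter, numbered 0, that is always zero.

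Let $n_h$ be the value of counter $h$. For each instruction $q$ and counter $h$, introduce a signal

$$y_{q,h}=\begin{cases}u\,2^{-n_h}&\text{if $q$ is the current instruction,}\\0&\text{otherwise.}\end{cases}$$

For each non-halting $q$, introduce a signal $\chi_q=2y_{q,0}-2y_{q,h(q)}$. The initial configuration determines the initial values of these signals. The remaining signals are $o_1,\dots,o_p$, initially 0.

If $q$ is current, then $\chi_q=0$ when the tested counter is zero, and $u\le\chi_q\le2u$ when it is positive. For a branch $b$ of $q$, define

$$F_{b,h}=\begin{cases}\min(y_{q,h},\chi_q)&\text{if $b$ is the nonzero branch,}\\ y_{q,h}-\min(y_{q,h},\chi_q)&\text{if $b$ is the zero branch.}\end{cases}$$

Since $y_{q,h}\le u$, the quantity $F_{b,h}$ equals $u2^{-n_h}$ if $b$ is the branch being taken, and 0 otherwise. One step of the machine is thus described by

$$
y'_{q,h}=\sum_{b\text{ leading to }q}\phi_b\,2^{-\Delta_{b,h}}F_{b,h},\qquad
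\chi'_q=2y'_{q,0}-2y'_{q,h(q)},\qquad
o_i'=\sum_{b\text{ outputting to }i}F_{b,0}.
$$

After substitution, each right-hand side is a rational linear combination of signals and their pairwise minima. So the update has the form (2), with coefficients independent of the input.

All signals are nonnegative. As long as the machine runs, $y_{q,0}=u>0$ for the current $q$. One step after it reaches a halting instruction, all signals are 0. This proves (a), and (b) follows from the formula for $o_i'$.

For (c), let $u_k$ be the scale at time $k$, for as long as the machine runs. Split this sequence into maximal monotone stretches, with consecutive stretches sharing an endpoint. Each stretch is geometric with ratio 2 or $1/2$. Every increasing stretch is finite and ends at the value that is output next.

The sum of a stretch is at most twice its largest term. That term is either $u_0=1$ or the amount of an emission, and each of these is the peak of at most two stretches. All emissions together add up to at most $p$, so

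$$\sum_ku_k\le4(1+p).$$

At time $k$, the signals $y_{q,h}$ and $\chi_q$ are at most $2u_k$. At time $k+1$, each $o_i$ is at most $u_k$. This proves (c). ∎

## References

Andrade, G. P., R. Frongillo, and G. Piliouras (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

Blume, L. E. and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica 62*, 783–794.

Conitzer, V. and T. Sandholm (2005). Complexity of (iterated) dominance. In *Proc. 6th ACM Conference on Electronic Commerce*.

Echenique, F. and A. Friedenberg (2026). Iterated elimination of dominated mixed strategies. arXiv:2611.05705.

Filiot, E., T. Le Gall, and J.-F. Raskin (2010). Iterated regret minimization in game graphs. arXiv:1002.1456.

Goldberg, P. W., C. H. Papadimitriou, and R. Savani (2010). The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. arXiv:1006.5352.

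Halpern, J. Y. and R. Pass (2008). Iterated regret minimization: A more realistic solution concept. arXiv:0810.3023.

Halpern, J. Y. and R. Pass (2012). Iterated regret minimization: A new solution concept. *Games and Economic Behavior 74*, 184–207.

Hyafil, N. and C. Boutilier (2004). Regret minimizing equilibria and mechanisms for games with strict type uncertainty. In *Proc. 20th Conference on Uncertainty in Artificial Intelligence*.

Koiran, P., M. Cosnard, and M. Garzon (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science 132*, 113–128.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pauly, A. (2016). The computational complexity of iterated elimination of dominated strategies. *Theory of Computing Systems 59*, 52–75.

Siegelmann, H. T. and E. D. Sontag (1995). On the computational power of neural nets. *Journal of Computer and System Sciences 50*, 132–150.

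Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic 14*, 145–158.

Ummels, M. and D. Wojtczak (2011). The complexity of Nash equilibria in limit-average games. arXiv:1109.6220.
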